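# RATES OF GEOMETRIC ERGODICITY AND REVERSIBLE MARKOV SEQUENCES

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Let $T$ be the transition operator of a stationary Markov sequence with invariant probability measure $\mu$. In his work on density estimates Rosenblatt [12] introduced the norms

$$|T^n|_p=\sup\Big\{\|T^nh\|_p:\ \|h\|_p\le 1,\ \int h\,d\mu=0\Big\}$$

and the condition $G_p$ that one of them be less than one. He deduced from the Riesz convexity theorem that the conditions $G_p$, $1<p<\infty$, are all equivalent. The *rate function*

$$r(p)=\lim_{n\to\infty}|T^n|_p^{1/n}\qquad(1<p<\infty)\tag{1}$$

may nevertheless vary with $p$. We ask which functions can be rate functions. This amounts to asking how much is lost in Rosenblatt's argument.

For arbitrary Markov sequences nothing is lost. Every function with values in $(0,1]$ whose logarithm is convex in $1/p$ occurs. For reversible sequences one might expect the only new restriction to be the symmetry $r(p)=r(p')$, where $p'=p/(p-1)$. In fact a stronger convexity theorem holds. Apart from $r\equiv0$, the rate functions of reversible sequences are exactly the functions

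$$r(p)=\sup_{(a,b)\in\mathcal C}\big(a^{1/p}b^{1/p'}+a^{1/p'}b^{1/p}\big),\qquad \emptyset\ne\mathcal C\subset\{a>0,\ b>0,\ a+b\le1\}.\tag{2}$$

This gives the best bound for the rate at one exponent in terms of the rate at another. In continuous time the answer is simpler. The $L^p$ decay exponents of reversible Markov semigroups are exactly the nonnegative, nondecreasing, concave functions of $1/(pp')$. The results concern exponential rates for $1<p<\infty$. Constant factors and the endpoints $p=1,\infty$ are not treated.

Earlier quantitative work has mainly bounded the decay in $L^p$ in terms of that in $L^2$; see Cattiaux, Guillin and Roberto [2] and Heilman, Mossel and Oleszkiewicz [11]. Cohen and Lin [3] discuss convolution operators whose $L^p$ spectrum depends on $p$. The individual curves in (2) are familiar from random walk on trees [8]. The factor $4/(pp')$ is familiar from the Stroock–Varopoulos inequality [13] and from hyperbolic manifolds [5]. Closest in method are the sharp inequalities of Gouëzel, Mathéus and Maucourant [9] between the entropy and the spectral radius of a symmetric random walk. The new points here are an inequality linking any three exponents, its validity for the nonpositive operator $T-\int\cdot\,d\mu$, and the proof that there are no further restrictions.

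## 2 REMARKS ON THE CASE OF A GENERAL MARKOV SEQUENCE

State spaces are standard Borel. Write $Eh=\int h\,d\mu$, regard $E$ also as an operator, and put $R=T-E$. Then $R^n=T^n-E$ for $n\ge1$ and

$$|T^n|_p\le\|R^n\|_p\le2|T^n|_p\le2\qquad(1\le p\le\infty).$$

Thus $r(p)$ is the spectral radius of $R$ on $L^p(\mu)$.

The Riesz convexity theorem [7] says that $\log\|R^n\|_p$ is convex in $1/p$. Hence either $r\equiv0$, as for independent observations, or $r$ is positive and $\log r$ is convex in $1/p$. We assume from now on that $r$ is positive. A nonpositive convex function on $(0,1)$ is the supremum of its supporting lines, and these are nonpositive at $0$ and $1$. Therefore

$$r(p)=\sup_{(a,b)\in\mathcal C}a^{1/p}b^{1/p'}\qquad\text{for some nonempty }\mathcal C\subset(0,1]^2.\tag{3}$$

The curves in (2) and (3) come from a simple example. By a *segment* with parameters $(a,b,N)$, where $a,b>0$, we mean the set $\{1,\dots,N\}$ with masses $\mu(j)$ proportional to $(b/a)^j$. On it consider the mutually adjoint operators

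$$Uh(j)=b\,h(j+1),\qquad U^*h(j)=a\,h(j-1),$$

where $h(0)=h(N+1)=0$. The isometry $h(j)\mapsto\mu(j)^{1/p}h(j)$ onto $\ell^p$ turns $U$ into $a^{1/p}b^{1/p'}$ times a shift. It turns $U^*$ into $a^{1/p'}b^{1/p}$ times the opposite shift.

Let $V=U$ and $c(p)=a^{1/p}b^{1/p'}$, or else let $V=U+U^*$ and $c(p)=a^{1/p}b^{1/p'}+a^{1/p'}b^{1/p}$. In the $\ell^p$ coordinates $V^n$ sends the vector of ones to a nonnegative vector that equals $c(p)^n$ at all but at most $2n$ places. So in both cases

$$\|V\|_p\le c(p),\qquad \lim_{N\to\infty}\|V^n\|_p=c(p)^n,\qquad \lim_{N\to\infty}\|e^{tV}\|_p=e^{tc(p)}\quad(t\ge0).\tag{4}$$

In §5 segments will be assembled into a single Markov sequence.

## 3 THE REVERSIBILITY ASSUMPTION

Now let the sequence be reversible, so that $T$ is self-adjoint on $L^2(\mu)$. Put

$$s=\frac12-\frac1p,\qquad\psi(s)=r(p).$$

By duality $\psi$ is even on $(-\frac12,\frac12)$. Since it is also convex, it is continuous, and nondecreasing for $s\ge0$. The curves in (2) become

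$$a^{1/p}b^{1/p'}+a^{1/p'}b^{1/p}=2\sqrt{ab}\,\cosh\big(s\log(a/b)\big).\tag{5}$$

Riesz's theorem compares $\psi$ with exponentials. We shall compare it with hyperbolic cosines. Say that $\psi$ has *property H* if, whenever $0<s_0<s<s_1<\frac12$ and $c,\tau>0$,

$$\psi(s_i)\le c\cosh\tau s_i\quad(i=0,1)\qquad\text{implies}\qquad\psi(s)\le c\cosh\tau s.\tag{6}$$

This is generalized convexity in the sense of Beckenbach [1]. We shall use the fact that for $0\le s<t$ the ratio $\cosh\tau t/\cosh\tau s$ increases strictly from $1$ to $\infty$ as $\tau$ goes from $0$ to $\infty$.

**Lemma 1.** *If $\psi$ is even and convex, $0<\psi\le1$, and $\psi$ has property H, then $r$ has the form (2).*

Fix $s_*\in(0,\frac12)$ and let $c_\tau(s)=\psi(s_*)\cosh\tau s/\cosh\tau s_*$. For each other $s\in(0,\frac12)$ there is exactly one $\tau(s)\ge0$ with $c_{\tau(s)}(s)=\psi(s)$.

If $s_0<s_*<s_1$, then $\tau(s_0)\le\tau(s_1)$. Otherwise choose $\tau$ strictly between these two numbers. Then $c_\tau>\psi$ at both $s_0$ and $s_1$. A slightly smaller multiple of $c_\tau$ has the same property, and this contradicts (6) at $s_*$.

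We can therefore choose $\tau$ with

$$\sup_{s<s_*}\tau(s)\le\tau\le\inf_{s>s_*}\tau(s).$$

Then $c_\tau\le\psi$ everywhere, with equality at $s_*$. Write $c_\tau$ in the form (5). We have $a+b=c_\tau(\frac12)\le1$, because $\psi\le1$. As $s_*$ varies, the supremum of these curves equals $\psi$ for $s\ne0$. It does so at $s=0$ as well, since both functions are convex and hence continuous. This proves the lemma. $\square$

Property H will be derived from the following inequality. It takes the place of the inequality between arithmetic and geometric means.

**Lemma 2.** *Let $0<x_0<x<x_1$. There are positive numbers $\alpha_0,\alpha_1,A_0,A_1$ such that*

$$\alpha_0x_0+\alpha_1x_1=x,\qquad A_0\cosh x_0+A_1\cosh x_1=\cosh x,\tag{7}$$

*and such that for all real $u_0,u_1$*

$$\cosh(\alpha_0u_0+\alpha_1u_1)\le A_0\cosh u_0+A_1\cosh u_1.\tag{8}$$

Determine $\alpha_0,\alpha_1$ from

$$\alpha_0x_0+\alpha_1x_1=x,\qquad\alpha_0\coth x_0+\alpha_1\coth x_1=\coth x.$$

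They are positive because $(\coth t)/t$ is strictly decreasing. Their sum $\sigma$ is less than one. Indeed, strict convexity of $\coth$ gives $\coth x>\sigma\coth(x/\sigma)$, which is impossible if $\sigma\ge1$. Put $A_i=\alpha_i\sinh x/\sinh x_i$. Then (7) holds.

For $k\ge0$ define $y_i(k)$ and $y(k)$ by $\sinh y_i=k\sinh x_i$ and $\sinh y=k\sinh x$. Let

$$D(k)=\alpha_0y_0+\alpha_1y_1-y,$$

$$F(k)=A_0\cosh y_0+A_1\cosh y_1-\cosh y-kD(k)\sinh x.$$

We have $D(0)=D(1)=F(1)=0$. Since $A_i\sinh y_i=k\alpha_i\sinh x$, differentiation gives

$$F'(k)=-D(k)\sinh x.\tag{9}$$

Next, $y'=(k^2+\sinh^{-2}x)^{-1/2}$, and similarly for $y_i'$. With $z=(y')^2$ and $d_i=\sinh^{-2}x_i-\sinh^{-2}x$ it follows that

$$D'/y'=\alpha_0(1+d_0z)^{-1/2}+\alpha_1(1+d_1z)^{-1/2}-1.$$

The right side is convex in $z$ on $[0,\sinh^2x]$ and equals $\sigma-1<0$ at $z=0$. It therefore has at most one zero, and is positive beyond it. Now $z$ decreases as $k$ increases, and $D(0)=D(1)=0$. So $D$ first increases and then decreases, and we have $D\ge0$ on $[0,1]$ and $D\le0$ on $[1,\infty)$. By (9), $F\ge0$.

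It suffices to prove (8) for $u_0,u_1\ge0$. Choose $k$ so that $y(k)=\alpha_0u_0+\alpha_1u_1$. By convexity of $\cosh$,

$$A_i\cosh u_i\ge A_i\cosh y_i+k\alpha_i(u_i-y_i)\sinh x.$$

Adding the two inequalities gives $A_0\cosh u_0+A_1\cosh u_1\ge\cosh y+F(k)\ge\cosh y$. $\square$

## 4 REMARKS ON SYMMETRIC POSITIVE OPERATORS

The operator $R$ does not preserve positivity, and we first deal with operators that do. In this section $m$ is a $\sigma$-finite measure and $S$ is a symmetric sub-Markov operator. This means that

$$\int g\,Sh\,dm=\iint g(x)h(y)\,\pi(dx,dy)$$

for a symmetric measure $\pi$ whose marginals are at most $m$.

The first step converts a bound on the powers of $S$ into a bound on a single step, at the price of a bounded weight. The device is the iteration used by Coifman, Jones and Rubio de Francia [4], followed by Schur's test.

**Lemma 3.** *Let $1<p<\infty$ and $0<\lambda<\theta$. Suppose that $\|S^n\|_p\le C\lambda^n$ for all $n\ge0$, and put $M=C/(1-\lambda/\theta)$. There is a function $w$ with $|w|\le\log4M$ and $\|e^wSe^{-w}\|_p\le\theta$.*

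The operator $G=\sum_{n\ge0}\theta^{-n}S^n$ has norm at most $M$ on $L^p$, and by symmetry on $L^{p'}$. Note that $M\ge1$. For $h\ge0$ put

$$\Phi h=\big(G(h^{p'})\big)^{1/p'}+\big(G(h^{p})\big)^{1/p}.$$

The map $\Phi$ is positively homogeneous and, by Minkowski's inequality, countably subadditive. It satisfies $\|\Phi h\|_{pp'}\le2M\|h\|_{pp'}$. Take a strictly positive $h_0\in L^{pp'}$ and let

$$h=\sum_{k\ge0}(4M)^{-k}\Phi^kh_0.$$

Then $0<h<\infty$ almost everywhere and $\Phi h\le4Mh$.

Let $u=G(h^{p'})$ and $v=G(h^p)$. We have $Su\le\theta u$ and $Sv\le\theta v$. Both $u^{p-1}$ and $v$ lie between $h^p$ and $(4M)^ph^p$. So the function $w$ defined by $e^{pw}=vu^{1-p}$ satisfies $|w|\le\log4M$. By Hölder's inequality,

$$|Sf|^p\le(Su)^{p-1}S(|f|^pu^{1-p})\le\theta^{p-1}u^{p-1}S(|f|^pu^{1-p}).$$

Multiply by $vu^{1-p}$, integrate, and use symmetry. The result is

$$\int|Sf|^pe^{pw}\,dm\le\theta^{p-1}\int|f|^pu^{1-p}\,Sv\,dm\le\theta^p\int|f|^pe^{pw}\,dm.\qquad\square$$

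**Lemma 4.** *Let $2<p_0<p<p_1<\infty$ correspond to $s_0<s<s_1$, and let $\tau>0$. Let $A_0,A_1$ be given by Lemma 2 with $x_i=\tau s_i$ and $x=\tau s$. Suppose that $\lambda_0,\lambda_1>0$ and*

$$\|S^n\|_{p_i}\le C\lambda_i^n\qquad(n\ge0,\ i=0,1).$$

*If $z>A_0\lambda_0+A_1\lambda_1$, then $\|S^n\|_p\le C'z^n$ for all $n$. The constant $C'$ depends on the numbers named, but not on $S$.*

Choose $\theta_i>\lambda_i$ so that $\theta=A_0\theta_0+A_1\theta_1<z$. Let $w_i$ be the weight of Lemma 3 for $p_i$ and $\theta_i$. For integrable $g\ge0$ and bounded $w$ consider

$$I_p(g,w)=\int g^{1/p'}e^w\,S(e^{-w}g^{1/p})\,dm.$$

We have $1/p'=\frac12+s$ and $1/p=\frac12-s$. Averaging over the interchange of $x$ and $y$ therefore gives

$$I_p(g,w)=\iint\sqrt{g(x)g(y)}\,\cosh\Big(s\log\frac{g(x)}{g(y)}+w(x)-w(y)\Big)\,\pi(dx,dy),\tag{10}$$

where the integral is over the set $g(x)g(y)>0$. Weighting and symmetrizing in this way is a standard approach to principal eigenvalues; compare Holland [10].

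Hölder's inequality gives $I_{p_i}(g,w_i)\le\theta_i\int g\,dm$. Now take $w=\alpha_0w_0+\alpha_1w_1$. By (7), $s=\alpha_0s_0+\alpha_1s_1$. So the argument of $\cosh$ in (10) is the combination, with coefficients $\alpha_0,\alpha_1$, of the corresponding arguments for $(p_0,w_0)$ and $(p_1,w_1)$. By (8),

$$I_p(g,w)\le A_0I_{p_0}(g,w_0)+A_1I_{p_1}(g,w_1)\le\theta\int g\,dm.$$

With $W=e^wSe^{-w}$ and $g=f^p$ this reads

$$\int f^{p-1}\,Wf\,dm\le\theta\|f\|_p^p\qquad(f\ge0).\tag{11}$$

Given $h\ge0$ in $L^p$, let $f=\sum_{j=0}^nz^{-j}W^jh$. Then $f\le h+z^{-1}Wf$. Multiply by $f^{p-1}$, integrate, and apply (11). This gives

$$\|f\|_p\le\|h\|_p+(\theta/z)\|f\|_p.$$

Since $z^{-n}W^nh\le f$, it follows that $\|W^n\|_p\le z^n/(1-\theta/z)$. Finally $S^n=e^{-w}W^ne^w$, and the bound on $|w|$ does not depend on $S$. $\square$

## 5 DETERMINATION OF THE POSSIBLE RATES

We first show that the rate function of a reversible sequence has property H. Lemma 4 will be applied to the sequence killed on leaving a set of small measure. The use of such sets in the study of spectral gaps is known; see Wu [14].

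We need the following observation, which goes back to Doeblin and Fortet [6]. If $p\ge2$ and $K$ is a bounded operator on $L^2(\mu)$, then

$$\|Kg\|_p\le\gamma\|g\|_p+C\|g\|_2\ \text{ for all }g\in L^p\quad\Longrightarrow\quad\lim_k\|K^k\|_p^{1/k}\le\max(\gamma,\|K\|_2).\tag{12}$$

Indeed, iteration gives $\|K^k\|_p\le\gamma^k+C\sum_{j<k}\gamma^{k-1-j}\|K\|_2^j$.

Assume the left side of (6), and use the notation of Lemma 4. Let $z>c\cosh\tau s$. By (7) we can choose $\lambda_i>r(p_i)$ with $A_0\lambda_0+A_1\lambda_1<z$. Choose $l\ge1$ with $\|R^l\|_{p_i}<\lambda_i^l$ for $i=0,1$.

For a measurable set $B$ let $T_B=1_BT1_B$. This is a symmetric sub-Markov operator. We have $0\le T_B^l\le1_BT^l1_B$, and $1_BE1_B$ has norm $\mu(B)$ on every $L^p$. Hence

$$\|T_B^l\|_{p_i}\le\|R^l\|_{p_i}+\mu(B).$$

So there is an $\eta>0$ such that $\|T_B^l\|_{p_i}\le\lambda_i^l$ whenever $\mu(B)\le\eta$. Since $T_B$ is a contraction, the hypothesis of Lemma 4 holds with one constant $C$ for all these sets. Consequently

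$$\|T_B^n\|_p\le C'z^n\qquad(n\ge0,\ \mu(B)\le\eta).\tag{13}$$

Fix $n\ge1$, and put $\delta=z^n/(n+1)$ and $\epsilon=\delta\sqrt{\eta/(n+1)}$. Let $\|g\|_p=1$, and suppose first that $\|g\|_2\le\epsilon$. By Chebyshev's inequality the set

$$B=\Big\{\max_{0\le j\le n}T^j|g|>\delta\Big\}$$

has measure at most $\eta$. Off $B$ each of the functions $T^j|g|$ is at most $\delta$. Induction on $j$ therefore gives

$$T^j|g|\le T_B^j(1_B|g|)+(j+1)\delta\qquad(0\le j\le n).$$

By (13), $\|R^ng\|_p\le(C'+1)z^n+\|g\|_2$. If instead $\|g\|_2>\epsilon$, then $\|R^ng\|_p\le2\le(2/\epsilon)\|g\|_2$. Thus for every $g$

$$\|R^ng\|_p\le(C'+1)z^n\|g\|_p+(1+2/\epsilon)\|g\|_2.$$

Apply (12) to $K=R^n$, noting that $\|R^n\|_2=r(2)^n$ by self-adjointness. Take $n$th roots and let $n\to\infty$. This gives $r(p)\le\max(z,r(2))$. But

$$r(2)\le\psi(s_0)\le c\cosh\tau s_0<z.$$

Hence $r(p)\le z$, and (6) follows. By Lemma 1 the rate function has the form (2).

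We now show that every function of the form (2) or (3) occurs. Call the given function $\rho(p)$. We may replace $\mathcal C$ by a countable dense subset. Put $\rho_*=\inf_p\rho(p)$, which is positive.

Take one segment for each $(a,b)\in\mathcal C$ and each $N\ge1$, and enumerate these segments by $k$. Let $V_k$ be $U$ in case (3) and $U+U^*$ in case (2). In both cases $V_k1\le1$ and $V_k^*1\le1$.

The finite matrix $V_k$ has spectral radius less than $\rho_*$. In case (3) it is nilpotent. In case (2) its spectral radius is $2\sqrt{ab}\cos(\pi/(N+1))$, while $\rho_*=\rho(2)\ge2\sqrt{ab}$. Therefore

$$\Gamma_k=\sum_{n\ge0}\rho_*^{-n}\|V_k^n\|_\infty<\infty.$$

Give the $k$th segment total mass $m_k>0$, where $\sum m_k\Gamma_k<\frac12$. Since $\Gamma_k\ge1$, the remaining mass exceeds $\frac12$. Assign it to one further state $o$.

Let $S$ act as $V_k$ on the $k$th segment and as zero at $o$. By (4), $\|S\|_p\le\rho(p)$. Put $\kappa=1-S1$ and $\kappa^*=1-S^*1$. These functions take values in $[0,1]$, equal one at $o$, and have the same mean. Define

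$$Th=Sh+\kappa\,E(\kappa^*h)/E\kappa.\tag{14}$$

Then $T\ge S\ge0$ and $T1=T^*1=1$. So $T$ is the transition operator of a stationary Markov sequence, which is reversible in case (2). Let $r$ be its rate function.

Restricting $T^n-E$ to the $k$th segment shows that

$$\|R^n\|_p\ge\|V_k^n\|_p-m_k.\tag{15}$$

Fix $(a,b)$ and let $N\to\infty$. Then $m_k\to0$, and (4) gives $\|R^n\|_p\ge c(p)^n$. Hence $r(p)\ge\rho(p)$.

Suppose that $\zeta$ lies in the spectrum of $R$ on $L^p$ and that $|\zeta|>\rho(p)$. The operator $\zeta-S$ is invertible and $R-S$ has finite rank. By the Fredholm alternative, $Rh=\zeta h$ for some $h\ne0$. Since $ER=0$, we have $Eh=0$. By (14), $(\zeta-S)h$ is then a nonzero multiple of $\kappa$. It follows that $E(\zeta-S)^{-1}\kappa=0$, that is,

$$\sum_{n\ge0}\zeta^{-n}E(S^n\kappa)=0.$$

The state $o$ contributes more than $\frac12$ to this sum. The segments together contribute at most $\sum m_k\Gamma_k<\frac12$ in absolute value. This is a contradiction, and so $r(p)=\rho(p)$. We have proved the following result.

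**Theorem 1.** *Let $r$ be a function on $1<p<\infty$ with values in $(0,1]$.*

*(i) It is the rate function of a stationary Markov sequence if and only if $\log r$ is convex in $1/p$.*

*(ii) It is the rate function of a reversible stationary Markov sequence if and only if it has the form (2).*

*In both cases the state space can be taken to be countable. The only other rate function is $r\equiv0$.*

If each state is spread uniformly over its own unit interval, the norms $\|R^n\|_p$, $n\ge1$, are unchanged. So the examples can also be taken to be real valued, with bounded stationary and transition densities.

For reversible sequences Rosenblatt's lemma now has a sharp form.

**Corollary.** *Let the sequence be reversible, let $2\le p<q<\infty$, and suppose that $0<r(p)<1$. Put $s=\frac12-\frac1p$ and $t=\frac12-\frac1q$, and define $\tau>0$ by $r(p)=\cosh\tau s/\cosh(\tau/2)$. Then*

$$r(p)\le r(q)\le\frac{\cosh\tau t}{\cosh(\tau/2)}.\tag{16}$$

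*For the given value of $r(p)$, every value of $r(q)$ in this range is attained by a reversible sequence.*

The lower bound is the monotonicity of $\psi$. For the upper bound, consider one of the curves $c\cosh\sigma u$, $\sigma\ge0$, in the representation of $\psi(u)$. It is at most $r(p)$ at $u=s$ and at most $1$ at $u=\frac12$. If $\sigma\le\tau$, its value at $t$ is at most

$$r(p)\cosh\sigma t/\cosh\sigma s\le r(p)\cosh\tau t/\cosh\tau s.$$

If $\sigma\ge\tau$, its value at $t$ is at most

$$\cosh\sigma t/\cosh(\sigma/2)\le\cosh\tau t/\cosh(\tau/2).$$

Both bounds equal the right side of (16). The single curves $r(p)\cosh\sigma u/\cosh\sigma s$, $0\le\sigma\le\tau$, are rate functions by Theorem 1, and they give all the values in the range. $\square$

For example, let $r(2)=0.8$. The largest possible value of $r(4)$ is $\sqrt{0.8}\approx0.894$ in general, and $3\sqrt2/5\approx0.849$ under reversibility.

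Two qualitative features of reversible sequences also follow. By (16), a positive rate function has no corner at $p=2$. Moreover $\log r$ cannot be linear in $1/p$ on an interval unless it is constant there. This is because the nonconstant supporting curves found in Lemma 1 have strictly convex logarithms.

## 6 THE CASE OF CONTINUOUS TIME

Let $P_t$ be a strongly continuous semigroup of self-adjoint Markov operators on $L^2(\mu)$, where the probability measure $\mu$ is not a point mass. Its *decay exponent* is

$$\lambda(p)=-\lim_{t\to\infty}t^{-1}\log\|P_t-E\|_p.$$

The rate function of $P_t$ is $e^{-t\lambda(p)}$, and $0\le\lambda(p)\le\lambda(2)<\infty$. By §3 we may write

$$\lambda(p)=\phi(v),\qquad v=\frac4{pp'}=1-4s^2\in(0,1],$$

where $\phi$ is continuous and nondecreasing.

We show that $\phi$ is concave. Let $0<s_0<s<s_1<\frac12$. Choose $\gamma$ and $c\ge0$ so that $-\lambda=\gamma+cs_i^2$ at both points $s_i$. If $c=0$, then $\lambda$ is constant between them. If $c>0$, put $\tau=\sqrt{2ct}$. Then $\log\cosh\tau u=ctu^2+O(t^2)$ as $t\to0$, uniformly for $|u|\le\frac12$. Property H for the operator $P_t$ gives

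$$-t\lambda(p)\le t\gamma+cts^2+O(t^2).$$

Divide by $t$ and let $t\to0$. This shows that $-\lambda$ is convex in $s^2$, as required.

Conversely, let $\phi$ be finite, nonnegative, nondecreasing and concave on $(0,1]$. It is the infimum of a family of lines $d+cv$ with $d\ge0$ and $c>0$. Given such a line and $\tau>0$, choose $a,b>0$ with

$$\log(a/b)=\tau,\qquad 2\sqrt{ab}\,(\cosh(\tau/2)-1)=c.$$

Consider the function

$$\ell(p)=d+a+b-a^{1/p}b^{1/p'}-a^{1/p'}b^{1/p}=d+c\,\frac{\cosh(\tau/2)-\cosh\tau s}{\cosh(\tau/2)-1}.$$

Comparison of power series shows that $\ell(p)\ge d+cv$, and that $\ell(p)\to d+cv$ as $\tau\to0$. Thus $\phi(v)$ is the infimum of the functions $\ell$ over a countable family of triples $(a,b,d)$.

Take a segment for each triple and each $N$. On the $k$th segment let

$$L_k=U+U^*-(a+b+d)I,\qquad\kappa=-L_k1.$$

The function $\kappa$ is nonnegative, and is positive at the ends of each segment. Choose masses $m_k>0$ of total one, decreasing so fast that $\kappa\in L^p(\mu)$ for every finite $p$.

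The direct sum $L_\circ$ of the $L_k$ is self-adjoint, and its domain contains the constants. It generates a positive semigroup $S_t$, and $\|S_t\|_p\le e^{-t\phi(v)}$ by (4). Put

$$Lg=L_\circ g+\kappa\,E(\kappa g)/E\kappa.$$

This is a bounded self-adjoint perturbation of $L_\circ$, and $L1=0$. The semigroup that it generates satisfies

$$P_tg=S_tg+\frac1{E\kappa}\int_0^tP_{t-u}\kappa\;E(\kappa S_ug)\,du.\tag{17}$$

The perturbation series obtained by iterating (17) shows that $P_t\ge S_t\ge0$. So $P_t$ is a self-adjoint Markov semigroup.

Let $g$ lie in the domain of $L$, with $Eg=0$. Subtract a constant from $g$ to obtain $\tilde g$ with $E(\kappa\tilde g)=0$. Then

$$-E(g\,Lg)=-E(\tilde g\,L_\circ\tilde g)\ge\phi(1)\|\tilde g\|_2^2\ge\phi(1)\|g\|_2^2.$$

Hence $\|P_1-E\|_2\le e^{-\phi(1)}\le e^{-\phi(v)}$. For $p\ge2$, (17) gives

$$\|(P_1-E)g\|_p\le e^{-\phi(v)}\|g\|_p+\big(1+\|\kappa\|_p\|\kappa\|_2/E\kappa\big)\|g\|_2.$$

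By (12), $\lambda(p)\ge\phi(v)$.

On the other hand, $\|P_t-E\|_p\ge\|e^{tL_k}\|_p-m_k$, as in (15). Let $N\to\infty$ with the triple fixed. By (4) we obtain $\lambda(p)\le\ell(p)$, and hence $\lambda(p)\le\phi(v)$. The exponents $p<2$ follow by duality.

**Theorem 2.** *A function $\lambda$ on $1<p<\infty$ is the decay exponent of a strongly continuous self-adjoint Markov semigroup on a nontrivial probability space if and only if*

$$\lambda(p)=\phi\Big(\frac{4}{pp'}\Big),$$

*where $\phi$ is finite, nonnegative, nondecreasing and concave on $(0,1]$.*

In particular $pp'\lambda(p)$ is nondecreasing for $p\ge2$, and

$$\frac{4(p-1)}{p^2}\,\lambda(2)\le\lambda(p)\le\lambda(2).$$

Both bounds are attained. In the lower bound, the Riesz theorem gives only the factor $2\min(1/p,1/p')$. The result of [11] gives the factor $2(p-1)/(p^2-2p+2)$, which is smaller than ours for every $p\ne2$. That result holds at each time with no multiplicative constant, however, and so is not implied by Theorem 2.

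Lemmas 1–4 do not require a finite measure, and they apply directly to an operator that is not centered. Thus the $L^p$ spectral radius of any nonzero symmetric sub-Markov operator on a $\sigma$-finite standard Borel space also has the form (2). By the first argument of this section, the decay exponent of $\|S_t\|_p$ is concave in $1/(pp')$ for any strongly continuous semigroup $S_t$ of such operators. This covers symmetric random walks on countable groups and heat semigroups on Riemannian manifolds.
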